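# Conditional Value-at-Risk and Average Value-at-Risk with Many Fixed Predictors: Minimax Rates and Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of conditional risk measures in a linear regression with $N$ observations, $p$ coefficients, iid errors and an arbitrary deterministic design. Suppose that the errors have a bounded fourth moment and a bounded density of Hölder smoothness $\nu\ge0$, bounded below near the relevant quantile. For the least favorable design, the minimax error is, up to constant factors, the least squares standard error plus $\big(\sqrt{p/(N\log p)}+p/N\big)^{s}$. Here $s=\nu+1$ for Value-at-Risk and $s=\nu+2$ for Average Value-at-Risk. One procedure attains this bound for every design, and the balanced one-way layout shows that it cannot be improved.

The term $p/N$ comes from a failure of identification, which we also quantify without assuming a density. In the one-way layout with $T$ observations per group, within-group differences determine every error distribution, up to a shift, within Kolmogorov distance $O(1/T)$, and this order is sharp. Under a variance bound alone, as the number of groups grows, the optimal error for Average Value-at-Risk at the mean predictor is of order $T^{-2}$. The worst-case error of the least squares residual estimator is at least of order $T^{-1/2}$.

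*Key words:* Value-at-Risk, Average Value-at-Risk, least squares residuals, fixed effects, deconvolution, minimax lower bounds, partial identification

## 1. Introduction

An analyst who covers many securities often has only a short history for each. A natural remedy is to pool the histories, give each security its own coefficients, and estimate the tail risk from the pooled residuals. The number of coefficients then grows with the sample, and every residual carries some fitting error. We ask how much of this error can be removed.

Consider the model

$$Y_i=\beta_0+\boldsymbol\beta^\top\boldsymbol X_i+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

with deterministic $\boldsymbol X_i\in\mathbb R^{p-1}$, $2\le p\le N$, and iid errors having mean zero and cdf $F$. The design matrix $\mathbb X$, with rows $(1,\boldsymbol X_i^\top)$, has full column rank and is otherwise arbitrary. Fix $\alpha\in(0,1)$ and let $\rho$ be one of

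$$\mathsf{V@R}_\alpha(F)=\inf\{t:F(t)\ge\alpha\},\qquad \mathsf{AV@R}_\alpha(F)=\min_t\big\{t+(1-\alpha)^{-1}\mathbb E[\varepsilon-t]_+\big\}$$

(see Rockafellar and Uryasev 2002). The target is $\rho(Y|\boldsymbol x)=\beta_0+\boldsymbol\beta^\top\boldsymbol x+\rho(F)$.

Chun, Shapiro and Uryasev (2011) studied this problem for fixed $p$, allowing random or deterministic predictors. Their least squares residual (LSR) estimator adds the empirical risk of the residuals to the least squares fit $\tilde\beta_0+\tilde{\boldsymbol\beta}^\top\boldsymbol x$. It generally outperformed the quantile based alternatives in their experiments. The fit has variance $\mathrm{Var}(\varepsilon)\,\ell(\boldsymbol x)$, where

$$\ell(\boldsymbol x):=(1,\boldsymbol x^\top)(\mathbb X^\top\mathbb X)^{-1}(1,\boldsymbol x^\top)^\top\ge 1/N,$$

with equality at the sample mean $\bar{\boldsymbol x}$. The difficulty with many predictors lies in the other term, $\rho(F)$.

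Residual distributions with growing $p$ were analyzed by Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001). For random predictors, He et al. (2023) proved asymptotic normality of a two-step $\mathsf{AV@R}$ regression when $p^2/N\to0$. Bai et al. (2021) and Gibbs et al. (2025) studied and corrected the coverage bias of quantile regression when $p$ is proportional to $N$. These works concern particular procedures. Closest to our method is El Karoui and Purdom (2018), who deconvolve residuals using a normal approximation of the fitting error in random designs. Durot and Mukherjee (2024) give minimax rates for deconvolution with known vanishing noise.

With replicated observations, identification and estimation of $F$ are known under restrictions on the characteristic function (Kotlarski 1967, Li and Vuong 1998, Hall and Yao 2003, Evdokimov and White 2012). Without such restrictions uniqueness can fail for any number of replicates. This is shown by modulated band-limited functions in the literature on higher order autocorrelations (Yellott and Iverson 1992, Jaming and Kolountzakis 2003), and one of our examples adapts that construction. To our knowledge, neither the worst-design minimax rate nor the largest possible size of this non-uniqueness was known.

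Section 2 constructs the estimator, and Section 3 states the results. Section 4 compares them with the LSR method, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Estimation Procedure

Fix $\nu\ge0$ and $B\ge1$. Let $\mathcal F$ be the class of mean zero distributions with $\mathbb E\varepsilon^4\le B$ and a density $f$ such that:

- $f\le B$ everywhere, and $f\ge1/B$ within distance $1/B$ of $\mathsf{V@R}_\alpha(F)$;
- if $\nu=d+\gamma>0$, with $d$ an integer and $\gamma\in(0,1]$, then the derivatives of $f$ up to order $d$ are bounded by $B$, and $f^{(d)}$ is $\gamma$-Hölder with constant $B$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,\nu,B$. Let $\bar t$ be such a constant with $|\mathsf{V@R}_\alpha(F)|<\bar t$ on $\mathcal F$. Write $\varphi$ for the characteristic function of $F$, and put

$$\eta:=\frac pN,\qquad h_*:=\sqrt{\frac{\eta}{\log p}}+\eta .$$

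We first construct residuals in which the fitting error is spread thinly over the observations, whatever the design.

**Proposition 1.** *From any $n\ge4p$ of the observations one can compute linear statistics*

$$Z_i=\varepsilon_i+W_i,\qquad W_i=\sum_j a_{ij}\varepsilon_j,\qquad i\in I,$$

*where $|I|\ge n/2$. The set $I$ and the matrix $A=(a_{ij})$ depend only on the design, and*

$$a_{ii}=0,\qquad \|A\|\le2,\qquad \max\Big\{|a_{ij}|,\ \sum_j a_{ij}^2,\ \sum_i a_{ij}^2\Big\}\le \frac{8p}{n}.\tag{2}$$

*Proof.* We use Lemma 1 of Cohen et al. (2015). For any $n\times p$ matrix $\mathbb X'$ and any $\delta>0$, there is a diagonal matrix $D$ with entries $d_j\in[0,1]$, at most $p/\delta$ of them different from 1, such that the orthogonal projector $P$ onto the column space of $D\mathbb X'$ has $P_{ii}\le\delta$ for all $i$.

Apply this to the chosen rows with $\delta=2p/n\le1/2$. Put $I=\{i:d_i=1\}$ and

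$$Z_i=\frac{((\mathrm{Id}-P)D\boldsymbol Y)_i}{1-P_{ii}}.$$

The regression term cancels, and $a_{ij}=-P_{ij}d_j/(1-P_{ii})$ for $j\ne i$. The bounds follow from $|P_{ij}|\le\delta$, $\sum_jP_{ij}^2=P_{ii}$ and $\|P-\operatorname{diag}P\|\le1$. $\square$

Set $h:=Lh_*$, where the large constant $L$ is chosen in Appendix A. Let $\eta_0>0$ be a small constant. If $\eta>\eta_0$ or $h>1$, we estimate $\rho(F)$ by zero. Otherwise, split the sample into two halves and apply Proposition 1 to each. In each half $|I|\ge N/6$, and the last bound in (2) is at most $24\eta$. We write "ave" for the average over $i\in I$.

Let $u_0:=B^{-1/2}$, and let $\mathcal K$ consist of the continuous functions $\chi:[-u_0,u_0]\to\mathbb C$ with $\chi(-u)=\overline{\chi(u)}$ and $|\chi(u)-1|\le Bu^2/2$. It contains the restriction of $\varphi$. Define

$$\Psi_i[\chi](\omega):=\prod_j\chi(a_{ij}\omega),\qquad |\omega|\le \frac{u_0}{24\eta}.$$

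The characteristic function of $W_i$ is $\Psi_i[\varphi]$. Thus, up to frequencies of order $1/\eta$, it has no zeros and is determined by the values of $\varphi$ near the origin.

We estimate these values from the first half. Let $\hat\Gamma(u)$ be the projection of $\operatorname{ave}(e^{\mathrm iuZ_i}-\mathrm iuZ_i)$ onto the unit disc, and let $\Pi_u$ be the projection onto the disc $\{|z-1|\le Bu^2/2\}$.

**Proposition 2.** *If $\eta_0$ is small enough, the equation*

$$\chi(u)=\Pi_u\left[\frac{\hat\Gamma(u)}{\operatorname{ave}\Psi_i[\chi](u)}\right],\qquad |u|\le u_0,\tag{3}$$

*has a unique solution $\tilde\varphi\in\mathcal K$, obtained by iteration from $\chi\equiv1$. For every $F\in\mathcal F$, it satisfies $\mathbb E|\tilde\varphi(u)-\varphi(u)|^2\le Cu^4/N$.*

We now turn to the second half. With its matrix $A$, put $\tilde\psi_i:=\Psi_i[\tilde\varphi]$. This is defined on $|\omega|\le1/h$ provided $L\ge24/u_0$. Fix an even $C^\infty$ function $\lambda:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let

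$$\kappa_h(z):=\frac1{2\pi}\int e^{\mathrm i\omega z}\lambda(h\omega)\,d\omega,\qquad g_1(z):=\mathbb I\{z>0\},\qquad g_2(z):=[z]_+ .$$

For $m=1,2$, we estimate $G_m(t):=\mathbb E g_m(\varepsilon-t)$ by $\hat G_m(t):=\operatorname{ave}\,g_{m,i}(Z_i-t)$, where

$$g_{m,i}(z):=(g_m*\kappa_h)(z)+\frac1{2\pi}\int\frac{e^{\mathrm i\omega z}}{(\mathrm i\omega)^m}\lambda(h\omega)\Big(\frac1{\tilde\psi_i(\omega)}-1\Big)d\omega .\tag{4}$$

These functions are real, and $g_{2,i}'=g_{1,i}$. They are integrated deconvolution kernels (cf. Stefanski and Carroll 1990), one for each residual.

**Deconvolved residual estimator of $\rho(Y|\boldsymbol x)$**

Add to the least squares fit $\tilde\beta_0+\tilde{\boldsymbol\beta}^\top\boldsymbol x$ the appropriate one of

$$\widehat{\mathsf{V@R}}_\alpha:=-\bar t+\int_{-\bar t}^{\bar t}\mathbb I\{\hat G_1(t)>1-\alpha\}\,dt,\qquad \widehat{\mathsf{AV@R}}_\alpha:=\min_{|t|\le\bar t}\Big\{t+\frac{\hat G_2(t)}{1-\alpha}\Big\}.$$

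The first formula uses the rearrangement idea of Chernozhukov et al. (2010).

## 3. Limits of Statistical Inference

The *balanced one-way layout* divides the observations into $p$ groups whose sizes differ by at most one. Its predictors are the indicators of $p-1$ groups, so each group has a free mean.

### 3.1. Minimax Rates for Arbitrary Designs

Let $m=1$ for $\mathsf{V@R}_\alpha$ and $m=2$ for $\mathsf{AV@R}_\alpha$, and put $s:=\nu+m$. For an estimator $\hat\rho$, let

$$R(\hat\rho):=\sup_{\beta_0,\boldsymbol\beta,\ F\in\mathcal F}\mathbb E\,|\hat\rho-\rho(Y|\boldsymbol x)|.$$

**Theorem 1.** *Let $B$ be sufficiently large, depending on $\alpha$ and $\nu$. The following hold for all $2\le p\le N$ and all $\boldsymbol x$.*

*(i) For every design, the deconvolved residual estimator satisfies*
$$R(\hat\rho)\le C\big(\sqrt{\ell(\boldsymbol x)}+h_*^{\,s}\big).$$

*(ii) For the balanced one-way layout, every estimator satisfies*
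$$R(\hat\rho)\ge c\big(\sqrt{\ell(\boldsymbol x)}+h_*^{\,s}\big).$$

Part (i) is proved in Appendix A and part (ii) in Appendix B.

**Remark 1.** Take $\boldsymbol x=\bar{\boldsymbol x}$. For $s>1$, the rate $N^{-1/2}$ is attainable for all designs if and only if $p=O(N^{1-1/s}\log N)$. For $\mathsf{AV@R}_\alpha$ with $\nu=0$, the threshold is $\sqrt N\log N$. For $\mathsf{V@R}_\alpha$ with $\nu=0$, the number of predictors must stay bounded.

**Remark 2.** If $p/N\to\eta>0$, the worst-design minimax error at $\bar{\boldsymbol x}$ is eventually of order $\eta^s$. No finite degree of smoothness restores uniform consistency.

### 3.2. Identification without a Density

Suppose that each group has $T$ observations. Let $D_T(F)$ be the law of $(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_T-\varepsilon_1)$. This is what remains of a group after its unknown mean is removed.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $T\ge9$, and let $F_1,F_2$ be any distributions on $\mathbb R$ with $D_T(F_1)=D_T(F_2)$. Then, for some $z\in\mathbb R$,*

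$$\sup_t|F_1(t)-F_2(t+z)|\le C/T .$$

*If both distributions have mean zero and variance at most $\sigma^2$, then one can take $z=0$, and*

$$|\mathsf{AV@R}_\alpha(F_1)-\mathsf{AV@R}_\alpha(F_2)|\le\frac{C\sigma}{(1-\alpha)T^2}.$$

*Both orders in $T$ are attained.*

The proof, in Appendix C, uses a sumset inequality. The two characteristic functions can separate only if they vanish on all but an $O(1/T)$ fraction of the preceding frequencies. That forces both distributions to put little mass on short intervals.

**Corollary 1.** *Fix $T\ge9$ and $\sigma>0$, and consider the balanced layout with $N=pT$. Let $R_p$ be the minimax expected absolute error for $\mathsf{AV@R}_\alpha(Y|\bar{\boldsymbol x})$, over all coefficients and all mean zero $F$ with variance at most $\sigma^2$. Then, with constants depending only on $\alpha$,*

$$c\,\sigma T^{-2}\le\liminf_{p\to\infty}R_p\le\limsup_{p\to\infty}R_p\le C\,\sigma T^{-2}.$$

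**Remark 3.** The extremal examples have smooth positive densities and finite moments of all orders, but no exponential moment. This is unavoidable: the proof shows that the two characteristic functions agree near zero after a shift, so a law determined by its moments is identified.

## 4. Illustrative Examples

Two examples show how far the LSR estimator of $\mathsf{AV@R}_\alpha$ is from these limits.

*Normal errors, any design.* Let $\varepsilon$ be standard normal with $\alpha$-quantile $t_0$. The $i$th residual is normal with variance $1-H_{ii}$, where $H$ is the hat matrix. The function $r\mapsto\mathbb E[r\varepsilon-t_0]_+$ is convex and is larger at 1 than at 0. Its value at $\sqrt{1-H_{ii}}$ is therefore below its value at 1 by at least $cH_{ii}$. Evaluate the empirical $\mathsf{AV@R}$ objective at $t_0$ and use $\sum_iH_{ii}=p$. This shows that the LSR estimator has a downward bias of at least $c\eta$. When $p$ is proportional to $N$, Theorem 1 gives an error of order at most $\eta^{\nu+2}$ at $\bar{\boldsymbol x}$.

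*Two-point errors, one-way layout.* Let $\varepsilon$ have mean zero and variance $\sigma^2$, and take its larger value $v$ with probability $1-\alpha/2$. Then $\mathsf{AV@R}_\alpha(F)=v$. As $p\to\infty$, the empirical law of the residuals converges to that of

$$(1-1/T)\varepsilon_1+V,\qquad V=-T^{-1}\textstyle\sum_{j=2}^T\varepsilon_j .$$

Define $\alpha'\in(0,1)$ by $1-\alpha'=(1-\alpha)/(1-\alpha/2)$. Restricting to the event $\varepsilon_1=v$ shows that this limit has $\mathsf{AV@R}_\alpha$ at least $(1-1/T)v+\mathsf{AV@R}_{\alpha'}(V)$. By the central limit theorem, this exceeds $v$ by at least $c\sigma T^{-1/2}$ for large $T$. By Corollary 1, the error $T^{-1/2}$ can be reduced to $T^{-2}$, and no further.

## 5. Conclusions

For the class $\mathcal F$, we found the exact order of the worst-design cost of estimating conditional $\mathsf{V@R}$ and $\mathsf{AV@R}$ with $p$ coefficients. The one-way layout is least favorable up to constants, and part of the cost persists as $N\to\infty$ with $p/N$ fixed. The estimator depends on $\nu$ and $B$ through its constants, and we have not examined it numerically. Two questions remain open: whether the fourth moment in Theorem 1 can be replaced by a second moment, and whether the density-free upper bound of Corollary 1 extends to all designs.

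## Appendix A: Upper Bound for the Deconvolved Residual Estimator

Write $\|\cdot\|_2$ for the $L_2$ norm of a random variable.

**Lemma 1.** *(a) Let $U$ be a matrix with rows indexed by $I$, at most $N$ columns, $\|U\|\le3$, and squared column norms at most $\tau$. Put $V_i=\sum_jU_{ij}\varepsilon_j$. For twice continuously differentiable functions $v_i$ with $|v_i''|\le b$,*

$$\mathrm{Var}\big(\operatorname{ave}v_i(V_i)\big)\le\frac CN\Big(\operatorname{ave}\mathbb E|v_i'(V_i)|^2+\tau^2b^2\Big).$$

*(b) Let $v_i$ be real, continuously differentiable and of at most linear growth. Put $\Theta_i(w)=\mathbb Ev_i(\varepsilon+w)$ and $\xi_i=v_i(Z_i)-\Theta_i(W_i)$. Then*

$$\mathbb E(\operatorname{ave}\xi_i)^2\le\frac CN\max_i\Big(\mathbb Ev_i(Z_i)^2+\eta\sup_w\mathbb Ev_i'(\varepsilon+w)^2\Big).$$

*Proof.* A superscript $(j)$ means that $\varepsilon_j$ is replaced by zero.

(a) Let $S=\operatorname{ave}v_i(V_i)$ and $b'=\tau b/|I|$, so that $|\partial_j^2S|\le b'$. Then

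$$|S-S^{(j)}|\le|\varepsilon_j|\,|(\partial_jS)^{(j)}|+b'\varepsilon_j^2,\qquad |(\partial_jS)^{(j)}|\le|\partial_jS|+b'|\varepsilon_j|.$$

Since $\varepsilon_j$ is independent of $(\partial_jS)^{(j)}$, the Efron–Stein inequality gives

$$\mathrm{Var}\,S\le\sum_j\mathbb E|S-S^{(j)}|^2\le C\,\mathbb E|\nabla S|^2+CNb'^2 .$$

Finally, $|\nabla S|^2\le9|I|^{-2}\sum_i|v_i'(V_i)|^2$.

(b) For $l\ne i$, both $\xi_i$ and $\xi_i^{(l)}$ have mean zero given all errors other than $\varepsilon_i$. Hence

$$\mathbb E\xi_i\xi_l=\mathbb E(\xi_i-\xi_i^{(l)})(\xi_l-\xi_l^{(i)}).$$

The same conditioning gives $\mathbb E(\xi_i-\xi_i^{(l)})^2\le Ca_{il}^2\sup_w\mathbb Ev_i'(\varepsilon+w)^2$. Apply Cauchy–Schwarz, together with $\sum_{i,l\in I}|a_{il}a_{li}|\le24\eta|I|$ and $\mathbb E\xi_i^2\le\mathbb Ev_i(Z_i)^2$. $\square$

The logarithm is 2-Lipschitz on $\{|z-1|\le\frac12\}$. Therefore, for $\chi_1,\chi_2\in\mathcal K$,

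$$\big|\Psi_i[\chi_1](\omega)^{\pm1}-\Psi_i[\chi_2](\omega)^{\pm1}\big|\le2e^{24B\eta\omega^2}\sum_j|\chi_1-\chi_2|(a_{ij}\omega).\tag{5}$$

**Proof of Proposition 2.** By (5) with $\chi_2\equiv1$, the denominator in (3) is within $1/2$ of 1 when $\eta_0$ is small. The space $\mathcal K$ is complete in the metric $\sup_{u\ne0}|\chi_1-\chi_2|(u)/u^2$. By (2) and (5), the right side of (3) maps $\mathcal K$ into itself with Lipschitz constant $C\eta\le1/2$. This gives existence, uniqueness and convergence of the iteration.

The statistic $\operatorname{ave}(e^{\mathrm iuZ_i}-\mathrm iuZ_i)$ has mean $\Gamma(u)=\varphi(u)\operatorname{ave}\Psi_i[\varphi](u)$, which lies in the unit disc. Apply Lemma 1(a) with $V_i=Z_i$ and $\tau=9$ to $v(z)=e^{\mathrm iuz}-\mathrm iuz$. Since $|v'(z)|\le u^2|z|$ and $|v''|\le u^2$, we get $\|\hat\Gamma(u)-\Gamma(u)\|_2\le Cu^2N^{-1/2}$. Moreover,

$$|\tilde\varphi-\varphi|(u)\le2|\hat\Gamma-\Gamma|(u)+C\operatorname{ave}\sum_j|\tilde\varphi-\varphi|(a_{ij}u).$$

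The finite number $e=\sup_{u\neq0}\|\tilde\varphi(u)-\varphi(u)\|_2/u^2$ thus satisfies $e\le CN^{-1/2}+C\eta e$, which proves the claim. $\square$

**Proof of Theorem 1(i).** The least squares fit contributes at most $C\sqrt{\ell(\boldsymbol x)}$. It suffices to estimate $\rho(F)$ with expected error $C(N^{-1/2}+h^s)$. If $\eta>\eta_0$ or $h>1$, this is trivial because $|\rho(F)|\le C$. Assume otherwise.

Put $\Lambda=\eta/h^2\le L^{-2}\log p$. The letter $M$ denotes quantities of the form $Ce^{C\Lambda}$, with $C$ independent of $L$. In particular, $\eta\le Mh^2$. Let $\psi_i=\Psi_i[\varphi]$ and $\Delta_i=1/\tilde\psi_i-1/\psi_i$. For $|\omega|\le1/h$, inequality (5) and Proposition 2 give

$$|1/\tilde\psi_i(\omega)-1|\le Mh^2\omega^2,\qquad\|\Delta_i(\omega)\|_2\le Mh^2\omega^2N^{-1/2}.\tag{6}$$

Since $f\le B$, Plancherel's identity and Cauchy–Schwarz give

$$\int_{|\omega|\le1/h}|\varphi(\omega)|\,d\omega\le Ch^{-1/2}.\tag{7}$$

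Fix $|t|\le\bar t$. For $m=1,2$, write $\hat G_m(t)-G_m(t)=b_m(t)+e_m(t)$, where $b_m=G_m*\kappa_h-G_m$. We have $G_m^{(m)}=\pm f$, and all moments of $\kappa_h$ of positive order vanish. Taylor's formula therefore gives $|b_m|\le Ch^{\nu+m}$. We claim that

$$\mathbb Ee_m(t)^2\le\frac{C+Mh^{2\mu_m}}N,\qquad\mu_1=\min\{\nu,\tfrac12\},\quad\mu_2=\tfrac12.\tag{8}$$

*Conditional mean.* Since $\mathbb EW_i=0$, Taylor's formula gives

$$\mathbb E(g_m*\kappa_h)(z+W_i)-(g_m*\kappa_h)(z)=\frac1{2\pi}\int\frac{e^{\mathrm i\omega z}}{(\mathrm i\omega)^m}\lambda(h\omega)(\psi_i(\omega)-1)\,d\omega .$$

Combining this with (4), the mean of $e_m(t)$ given the first half is

$$\operatorname{ave}\frac1{2\pi}\int\frac{e^{-\mathrm i\omega t}}{(\mathrm i\omega)^m}\lambda(h\omega)\varphi(\omega)\psi_i(\omega)\Delta_i(\omega)\,d\omega .$$

By (6) and (7), its $L_2$ norm is at most $Mh^{m-1/2}N^{-1/2}\le M\sqrt{h/N}$.

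*Conditional variance.* Condition on the first half and take $v_i=g_{m,i}(\cdot-t)$. Let

$$q_i(z):=g_{1,i}'(z)=\frac1{2\pi}\int e^{\mathrm i\omega z}\frac{\lambda(h\omega)}{\tilde\psi_i(\omega)}\,d\omega .$$

By (6) and Plancherel's identity, $\int q_i^2\le M/h$, and the square of the last term in (4) has integral at most $Mh$. The densities of $\varepsilon$ and $Z_i$ are bounded by $B$. Hence, for all $w$,

$$\mathbb Ev_i(Z_i)^2\le C+Mh,\qquad\mathbb Eg_{1,i}(\varepsilon+w)^2\le C+Mh,\qquad\eta\,\mathbb Eq_i(\varepsilon+w)^2\le Mh.\tag{9}$$

Lemma 1(b) now gives $\mathbb E(\operatorname{ave}\xi_i)^2\le(C+Mh)/N$.

For $\operatorname{ave}\Theta_i(W_i)$, use Lemma 1(a) with $U=A$ and $\tau=24\eta$. Fourier inversion and (7) give $|\Theta_i''|\le Mh^{-3/2}$, so the second term in that lemma is at most $Mh$. If $m=2$, then $|\Theta_i'|^2\le C+Mh$ by (9).

If $m=1$, then $\Theta_i'(w)=\mathbb Eq_i(\varepsilon+w-t)$. Let $q_i^0$ be $q_i$ with $\psi_i$ in place of $\tilde\psi_i$. On $[-u_0,u_0]$, the derivatives of $\log\varphi$ of orders $j=0,1,2$ are bounded by $C|u|^{2-j}$. So $u\mapsto\log\psi_i(u/h)$ and its first two derivatives are bounded by $C\Lambda$ on $[-1,1]$. Two integrations by parts give

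$$|q_i^0(z)|\le Mh^{-1}(1+|z|/h)^{-2}.$$

Also $\int q_i^0=1$ and $|f(y+z)-f(y)|\le C|z|^{\mu_1}$. Therefore $\sup_w|\mathbb Eq_i^0(\varepsilon+w)|\le B+Mh^{\mu_1}$.

The contribution of $q_i-q_i^0$ is at most $\int_{|\omega|\le1/h}|\varphi\Delta_i|$, uniformly in $w$. Its $L_2$ norm over the first half is at most $M(Nh)^{-1/2}\le M\sqrt h$, because $Nh^2\ge1$. Averaging the conditional variance over the first half proves (8).

*Choice of $L$.* Given a small $\epsilon\in(0,1/3]$, choose $L$ so large that $M\le Cp^\epsilon$ in (8). If $\mu_m=0$, then $m=1$, $\nu=0$ and $M/N\le Ch^2$. If $\mu_m>0$, then either $N^\epsilon h^{2\mu_m}\le1$, or

$$h^{2(\nu+m)}\ge N^{-\epsilon(\nu+m)/\mu_m}\ge N^{\epsilon-1},$$

provided $\epsilon$ is small enough. In every case,

$$\|\hat G_m(t)-G_m(t)\|_2\le\zeta_m:=C(N^{-1/2}+h^{\nu+m}).$$

*The risk measures.* Let $t_0=\mathsf{V@R}_\alpha(F)$. On $[-\bar t,\bar t]$ we have $|F(t)-\alpha|\ge c|t-t_0|$. Chebyshev's inequality gives

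$$\mathbb E|\widehat{\mathsf{V@R}}_\alpha-t_0|\le\int\min\Big\{1,\frac{\zeta_1^2}{c^2(t-t_0)^2}\Big\}dt\le C\zeta_1 .$$

The function $(1-\alpha)t+\hat G_2(t)$ has derivative $F(t)-\alpha-b_1(t)-e_1(t)$. Comparing its minimum with its value at $t_0$, we obtain

$$(1-\alpha)\big|\widehat{\mathsf{AV@R}}_\alpha-\mathsf{AV@R}_\alpha(F)\big|\le|\hat G_2(t_0)-G_2(t_0)|+\int_{-\bar t}^{\bar t}\big[|b_1|+|e_1|-c|t-t_0|\big]_+dt .$$

Split $c|t-t_0|$ equally between $|b_1|$ and $|e_1|$, and use $[y-z]_+\le y^{3/2}z^{-1/2}$ for the latter. The expected integral is at most $Ch^{2\nu+2}+C(M/N)^{3/4}\le C\zeta_2$. $\square$

## Appendix B: Lower Bound for the One-Way Layout

Let $T=\lceil N/p\rceil$, and let $L_1$ be a large constant. We use two choices of a density $f_0$ and a frequency $\omega$.

- **Case I.** Take $\omega=L_1(T+1)$, and let $f_0$ be a positive even Schwartz density whose Fourier transform is supported in $[-1,1]$. To obtain one, square a nonzero real even Schwartz function with spectrum in $[-\frac12,\frac12]$, convolve the result with itself, and normalize.
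- **Case II.** Take $\omega=L_1\sqrt{(T+1)\log p}$, and let $f_0$ be the standard normal density.

In at least one of the cases, $1/\omega\ge ch_*$. Let $t_0$ be the $\alpha$-quantile of $f_0$, put $a=\omega^{-\nu}/2$, and define densities

$$f_\pm(y)=c_\pm f_0(y)\big\{1\pm a\cos(\omega(y-t_0)+\vartheta)\big\},$$

with cdfs $F_\pm$. Since $f_0$ is Schwartz, $c_\pm=1+O(a\omega^{-3})$ and the means are $O(a\omega^{-3})$. In Case I, $c_\pm=1$ and the means vanish. We have $f_\pm\ge f_0/4$, and the Hölder norms and fourth moments are bounded uniformly in $\omega$. So the centered versions of $F_\pm$ belong to $\mathcal F$ when $B$ is large.

*The risks differ.* Integration by parts gives

$$F_\pm(t_0)=\alpha\pm af_0(t_0)\omega^{-1}\sin\vartheta+O(a\omega^{-2}).\tag{10}$$

For $\mathsf{V@R}_\alpha$, take $\vartheta=\pi/2$. The densities are bounded, so the quantiles differ by at least $ca/\omega$.

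For $\mathsf{AV@R}_\alpha$, take $\vartheta=0$. Integration by parts gives

$$\int[y-t_0]_+(f_\pm-f_0)(y)\,dy=\mp af_0(t_0)\omega^{-2}+O(a\omega^{-3}).$$

By (10), each $\mathsf{AV@R}$ objective has slope $O(a\omega^{-2})$ at $t_0$, and its minimizer is within $O(a\omega^{-2})$ of $t_0$. Its minimum therefore differs from its value at $t_0$ by $O(a^2\omega^{-4})$.

Centering changes the risks by $O(a\omega^{-3})$. Thus, for both risk measures, the centered laws have risks that differ by at least $ca\omega^{-m}\ge c'\omega^{-s}$.

*The data cannot distinguish them.* Draw the group effects independently from $f_0$, and the errors from $f_\pm$. The mean of the errors can be absorbed in the group effects. A group of size $n\le T$ has joint density

$$r_\pm(\boldsymbol y)=c_\pm^n\int q(z)P_\pm(z)\,dz,$$

where

$$q(z)=f_0(z)\prod_{j=1}^nf_0(y_j-z),\qquad P_\pm(z)=\prod_{j=1}^n\big\{1\pm a\cos(\omega(y_j-z-t_0)+\vartheta)\big\}.$$

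Write $P_+(z)=\sum_ld_le^{\mathrm il\omega z}$. Since $P_+\ge0$, we have $|d_l|\le d_0$. Since $P_-(z)=P_+(z+\pi/\omega)$,

$$r_\pm(\boldsymbol y)=c_\pm^n\sum_l(\pm1)^ld_l\,q^*(l\omega),\qquad q^*(u):=\int e^{\mathrm iuz}q(z)\,dz .$$

In Case I, $q^*$ is supported in $[-n-1,n+1]$. Only the term $l=0$ survives, so $r_+=r_-$.

In Case II, $q$ is proportional to a normal density with variance $1/(n+1)$. Hence $|q^*(l\omega)|\le q^*(0)\,p^{-l^2L_1^2/2}$. For large $L_1$, it follows that $r_\pm$ equals $c_\pm^nd_0q^*(0)$ up to a factor in $[1-\delta,1+\delta]$, where $\delta=1/(100p)$. Both densities integrate to one, so

$$\frac{r_+}{r_-}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2\ge1-4\delta .$$

The laws of the whole sample are therefore within total variation distance $4p\delta<1/2$.

*Conclusion.* By Le Cam's two-point inequality, applied to these mixtures, every estimator of $\rho(F)$ has worst-case expected error at least $ch_*^s$. Subtracting the least squares fit turns an estimator of $\rho(Y|\boldsymbol x)$ into one of $\rho(F)$. Hence

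$$R(\hat\rho)\ge ch_*^s-C\sqrt{\ell(\boldsymbol x)}.$$

Next take standard normal errors, and two coefficient vectors differing by $(\mathbb X^\top\mathbb X)^{-1}(1,\boldsymbol x^\top)^\top/\sqrt{\ell(\boldsymbol x)}$. The mean vectors of the data are at distance 1, and the targets differ by $\sqrt{\ell(\boldsymbol x)}$. So $R(\hat\rho)\ge c\sqrt{\ell(\boldsymbol x)}$. A convex combination of the two bounds proves Theorem 1(ii). $\square$

## Appendix C: Identification from Within-Group Differences

We use two classical inequalities, with $|\cdot|$ denoting Lebesgue measure.

- (Kneser 1956.) Nonempty open subsets $E,E'$ of $\mathbb R/v\mathbb Z$ satisfy $|E+E'|\ge\min\{|E|+|E'|,v\}$.
- (Esseen 1968.) A distribution with characteristic function $\varphi$ gives each interval of length $1/r$ mass at most $Cr^{-1}\int_{-r}^r|\varphi|$, with $C$ absolute.

**Proof of Theorem 2.** Let $\varphi_1,\varphi_2$ be the characteristic functions. The hypothesis says that

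$$\prod_{l=1}^T\varphi_1(u_l)=\prod_{l=1}^T\varphi_2(u_l)\quad\text{whenever}\quad\sum_{l=1}^Tu_l=0 .$$

In particular, $|\varphi_1|=|\varphi_2|$. The set $S=\{\varphi_1\ne0\}$ is open, symmetric and contains zero. On $S$, the function $\chi=\varphi_2/\varphi_1$ is continuous and unimodular, and

$$\prod_l\chi(u_l)=1\quad\text{for any at most }T\text{ elements of }S\text{ with sum zero.}\tag{11}$$

Near zero this gives $\chi(u+u')=\chi(u)\chi(u')$, so $\chi(u)=e^{\mathrm izu}$ there. If both means vanish, differentiation at zero gives $z=0$. In general, shift $F_2$ so that $\chi=1$ near zero. If $\chi\equiv1$, then $F_1=F_2$. Otherwise let

$$r=\inf\{u>0:\ u\in S,\ \chi(u)\ne1\}\in(0,\infty).$$

Then $\varphi_1=\varphi_2$ on $[-r,r]$. With $j=\lfloor(T-1)/4\rfloor\ge2$, we claim that

$$|S\cap(0,r)|\le r/j.\tag{12}$$

Suppose not. Choose $v\in S$ with $\chi(v)\ne1$ and $v\ge r$, so close to $r$ that $E=S\cap(0,v)$ has measure greater than $v/j$. By Kneser's inequality, the $(j-1)$-fold sum of $E$ in $\mathbb R/v\mathbb Z$ has measure greater than $v-|E|$. It therefore meets $u-E$ for every $u$. Consequently each $u\in[0,v]$ can be written as

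$$u=u_1+\dots+u_j-lv,\qquad u_1,\dots,u_j\in E,\quad l\in\{0,\dots,j-1\}.$$

This is a sum of at most $2j$ elements of $S$.

For $u\in[0,v]$, define $\tilde\chi(u)$ as the product of $\chi$ over any representation of $u$ by at most $2j$ elements of $S$. By (11) and $4j\le T$, the value does not depend on the representation. If $u'$ is close to $u$, apply (11) with the additional term $u'-u$, at which $\chi=1$. This is allowed because $4j+1\le T$, and it gives $\tilde\chi(u')=\tilde\chi(u)$. Thus $\tilde\chi$ is locally constant on $[0,v]$, and $\chi(v)=\tilde\chi(v)=\tilde\chi(0)=1$. This contradiction proves (12).

By (12) and Esseen's inequality, both distributions give each interval of length $1/r$ mass at most $C/T$. Also $F_1*\kappa_{1/r}=F_2*\kappa_{1/r}$. The kernel $\kappa_1$ is Schwartz and reproduces polynomials, so

$$|g_m-g_m*\kappa_{1/r}|(y)\le Cr^{1-m}(1+r|y|)^{-2},\qquad m=1,2.$$

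Summing over intervals of length $1/r$ gives

$$\sup_t\big|\mathbb E_{F_1}g_m(\varepsilon-t)-\mathbb E_{F_2}g_m(\varepsilon-t)\big|\le Cr^{1-m}/T,\tag{13}$$

where $m=2$ requires finite means. The case $m=1$ is the first assertion.

Under the variance bound, $S$ contains $[-1/\sigma,1/\sigma]$. Then (12) gives $\min\{r,1/\sigma\}\le r/j$, so $r\ge j/\sigma$. Inequality (13) with $m=2$ now proves the second assertion.

For sharpness, use Case I of Appendix B with $\nu=0$. The identity $r_+=r_-$ implies $D_T(F_+)=D_T(F_-)$. With $\vartheta=0$, and after rescaling to variance $\sigma^2$, the values of $\mathsf{AV@R}_\alpha$ differ by at least $c\sigma/T^2$.

With $\vartheta=\pi/2$, put $K(z)=\sup_t|F_+(t)-F_-(t+z)|$. Equation (10) gives $K(z)\ge c/T-C|z|$. Since $f_\pm*f_0=f_0*f_0$ and convolution does not increase Kolmogorov distance, we also have $K(z)\ge c\min\{|z|,1\}$. Hence $\inf_zK(z)\ge c/T$. $\square$

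**Proof of Corollary 1.** The least squares fit at $\bar{\boldsymbol x}$ has expected error at most $\sigma N^{-1/2}$, so it suffices to consider $\mathsf{AV@R}_\alpha(F)$. The rescaled Case I mixtures give the lower bound.

For the upper bound, let $\mathcal P$ be the class of mean zero laws with variance at most $\sigma^2$. It is weakly compact, and both $D_T$ and $\mathsf{AV@R}_\alpha$ are continuous on it, the latter by uniform integrability. Let $d$ be the bounded Lipschitz metric, and let $\hat D$ be the empirical law of the $p$ vectors of within-group differences. Choose $\hat F$ from a countable dense subset of $\mathcal P$ to minimize $d(D_T(\cdot),\hat D)$ within $1/p$.

Uniform tightness gives $\sup_{F\in\mathcal P}\mathbb E\,d(\hat D,D_T(F))\to0$, and hence $\sup_{F\in\mathcal P}\mathbb E\,d(D_T(\hat F),D_T(F))\to0$. By compactness and Theorem 2, for each $\epsilon>0$ there is $\delta>0$ such that, on $\mathcal P$,

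$$d(D_T(F_1),D_T(F_2))\le\delta\ \Longrightarrow\ |\mathsf{AV@R}_\alpha(F_1)-\mathsf{AV@R}_\alpha(F_2)|\le C\sigma T^{-2}+\epsilon .$$

Since $\mathsf{AV@R}_\alpha$ is bounded on $\mathcal P$, the estimator $\mathsf{AV@R}_\alpha(\hat F)$ gives the upper bound. $\square$
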